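# The Statistics of Optimal Transport on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the null limit law and the asymptotic power function of the unregularized optimal transport (OT) test of uniformity on $S^{d-1}$ when the dimension grows with the sample size $n$. The only growth condition is $\log n=o(d)$, and the cost may be any positive power of the geodesic distance. In this regime the empirical measure does not approach its population counterpart. Nevertheless, the explicitly standardized OT distance is asymptotically normal, and is equivalent to the total pairwise overlap of the caps of area $1/n$ centered at the observations. We determine the power uniformly over all alternatives with a bounded density. Against von Mises–Fisher alternatives there is a phase transition. If $4\log^2 n/d\to\lambda\in[0,\infty]$, the efficiency relative to Rayleigh's test, the optimal invariant test, is $\sqrt{\lambda/(e^\lambda-1)}$. The OT test is thus asymptotically optimal precisely when $d\gg\log^2 n$. Its loss against multimodal alternatives is described by a Poisson distribution.

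## 1 Introduction

Optimal transport (OT) compares two probability measures $\mu,\nu$ through the quantity
$$OT(\mu,\nu)=\inf_\pi\int c(x,y)\,d\pi(x,y),$$
where $c$ is a cost function and $\pi$ ranges over the couplings of $\mu$ and $\nu$. If $\hat\mu_n$ is the empirical measure of an i.i.d. sample $X_1,\dots,X_n\sim\mu$, it is natural to reject the hypothesis $\mu=\mu_0$ for large values of $OT(\hat\mu_n,\mu_0)$. To calibrate this test and to learn what it detects, one needs limit laws under the hypothesis and near it.

Hundrieser, Klatt and Munk [16] obtained the null limit on the circle from an explicit formula for the OT distance. Their simulations showed that the resulting test of uniformity nearly matches Rayleigh's test against von Mises alternatives, and that it loses power as the number of modes grows. They left the extension to higher-dimensional spheres, where there is no such formula, as an open problem.

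Beyond dimension one the available theory is limited. The general central limit theorems for transport costs degenerate under the null [7, 8], and tests are calibrated by simulation [14]. For the quadratic cost on the flat torus, null limits were recently found by Feng and Mordant [11] in dimensions two to four, and by Feng [10] in each fixed dimension from five on. In [10] the variance is determined up to constants depending on the dimension. Power guarantees based on the convergence rate $n^{-1/d}$ of the empirical measure require samples of size exponential in $d$ [4, Section 2.5.2].

This work treats all subexponential sample sizes. Let $\sigma$ be the uniform distribution on $S^{d-1}\subset\mathbb R^d$. We assume throughout:

* **(A1)** $d=d_n$ and $\log n=o(d)$ as $n\to\infty$.
* **(A2)** $c(x,y)=\varphi(\langle x,y\rangle)$, where $\varphi$ is a fixed continuous function on $[-1,1]$ that is $C^2$ near $0$ and has $\varphi'(0)<0$.

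There is no upper bound on $d$. Assumption (A2) covers all positive powers of the geodesic and chordal distances. Under (A1), the distance $OT(\hat\mu_n,\sigma)$ tends to $\varphi(0)$ wherever the points lie, so all information about the sample is in its fluctuations.

To describe them, let $C(x)$ be the spherical cap with center $x$ and area $1/n$, and put
$$K(x,x')=n^2\sigma\big(C(x)\cap C(x')\big)-1,\qquad v=\iint K^2\,d\sigma\,d\sigma,\qquad S_n=\frac{\sqrt2}{n\sqrt v}\sum_{i<j}K(X_i,X_j).$$
We prove in Theorem 3.7 that, under uniformity and with the explicit constants $m_n$ in (11),
$$T_n:=\frac{OT(\hat\mu_n,\sigma)-m_n}{s_n}=S_n+o_P(1)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),\qquad s_n:=\frac{|\varphi'(0)|\sqrt v}{2n\sqrt{d\log n}}. \tag{1}$$
Moreover, $\log(1+v)\sim\lambda_n:=4\log^2n/d$.

The expansion persists under nearby alternatives. For $B\ge1$, let $\mathcal P_B$ be the set of probability measures $\mu\le B\sigma$, and define
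$$D(\mu)^2=\int\big(n\mu(C(y))-1\big)^2d\sigma(y),\qquad \Delta(\mu)=\frac{nD(\mu)^2}{\sqrt{2v}}.$$
Write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}$ for its $(1-\alpha)$-quantile. Theorem 4.1 gives the whole power function:
$$\sup_{\mu\in\mathcal P_B}\big|\mathbb P_\mu(T_n>z_{1-\alpha})-\Phi(\Delta(\mu)-z_{1-\alpha})\big|\to0. \tag{2}$$
Both empirical findings of [16] then have exact counterparts. If $\lambda_n\to\lambda\in[0,\infty]$, the efficiency of the OT test relative to Rayleigh's test against von Mises–Fisher alternatives is
$$\operatorname{eff}(\lambda)=\sqrt{\frac{\lambda}{e^\lambda-1}},\qquad \operatorname{eff}(0)=1,\quad\operatorname{eff}(\infty)=0 \tag{3}$$
(Theorem 4.2). Against a spherical harmonic of degree $k$, the corresponding factor is $\{\lambda^k/(k!(e^\lambda-1))\}^{1/2}$. To our knowledge, these are the first null limit law and the first exact power function for an unregularized, unprojected empirical OT distance in growing dimension.

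Several ingredients come from earlier work. Cap overlap statistics go back to Rothman [19] on the circle; see [12] for spheres and [9] for Sobolev tests in high dimension. The optimality of the high-dimensional Rayleigh test is due to Cutting, Paindaveine and Verdebout [5]. Hoehner and Thäle [15] prove a central limit theorem for the area covered by random caps by bounding the probability that two caps meet, whereas under (A1) that probability tends to one. The Hessian of the semi-discrete dual problem is known to be a graph Laplacian [17], a fact that is central to [10]. Quadratic approximation of matching costs was proposed in [3], and Hoeffding decompositions are used in [11]. Our argument rests on a feature of high dimension: all Voronoi cells of the sample are adjacent, with nearly comparable interfaces. A maximum principle then gives uniform control of the dual optimizer.

The paper is organized as follows. Section 2 splits the OT distance into a nearest neighbor cost and the cost of balancing the Voronoi cells, and studies the kernels that govern these two parts. Section 3 expands both parts and proves (1). Section 4 contains the test and its power analysis. Section 5 discusses what remains open.

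## 2 Spherical Optimal Transport: Dual Representation and Cap Kernels

We write $\ell=\log n$ and $\varepsilon=d^{-1/2}$, and take $n$ large. The letter $q\ge2$ denotes an arbitrary fixed exponent. The notation $a\lesssim a'$ means $a\le n^{o(1)}a'$. The symbols $n^{-\infty}$ and $(nd)^{-\infty}$ stand for quantities smaller in modulus than every fixed negative power of $n$ and of $nd$, respectively. Bounds may depend on $q$, $B$, $\varphi$ and the sequences under consideration, but are uniform in all other variables.

Let $\xi_x(y)=\sqrt d\langle x,y\rangle$ and $\xi_i=\xi_{X_i}$. Under $\sigma$, the variable $\xi_x$ has the log-concave density $f(z)\propto(1-z^2/d)_+^{(d-3)/2}$. Its tail $u(z)=\sigma(\xi_x>z)$ satisfies $u(z)\le e^{-z^2/2}$ for $z\ge0$. Put $C_z(x)=\{\xi_x>z\}$ and define $t$ by $u(t)=1/n$, so that $C(x)=C_t(x)$. Integrals in $z$ run over $[-\sqrt d,\sqrt d]$. If $r=\langle x,x'\rangle\in(-1,1)$, the pair $(\xi_x,\xi_{x'})$ has density
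$$f_r(z,z')=\frac{d-2}{2\pi d\sqrt{1-r^2}}\Big(1-\frac{z^2-2rzz'+z'^2}{d(1-r^2)}\Big)_+^{(d-4)/2},\qquad \int f_r(z,z)\,dz=\frac{f(0)}{|x-x'|}. \tag{4}$$

### 2.1 The Dual Problem

Choose $r_0>0$ and $\tilde\varphi\in C^2(\mathbb R)$ that equals $\varphi$ on $[-r_0,r_0]$, has bounded second derivative, and satisfies $1/2\le\tilde\varphi'/\varphi'(0)\le2$. Every coupling of $\hat\mu_n$ and $\sigma$ gives mass at most $2ne^{-dr_0^2/2}=(nd)^{-\infty}$ to the set $\{|\langle x,y\rangle|>r_0\}$. Set
$$h(z)=\frac{\varphi(0)-\tilde\varphi(\varepsilon z)}{\varepsilon|\varphi'(0)|},\qquad Z_i=h(\xi_i).$$
Then $1/2\le h'\le2$, $h''$ is bounded, and $h'(z)\to1$ for $z=o(\sqrt d)$. Kantorovich duality gives
$$OT(\hat\mu_n,\sigma)=\varphi(0)-|\varphi'(0)|\,\varepsilon M+(nd)^{-\infty},\qquad M=\min_{\psi\in\mathbb R^n}\Big\{\int\max_i(Z_i+\psi_i)\,d\sigma-\frac1n\sum_i\psi_i\Big\}. \tag{5}$$
The value at $\psi=0$ is $M_0=\int\max_iZ_i\,d\sigma$. It corresponds to sending each point to its nearest observation.

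Let $V_i=\sigma(\xi_i=\max_j\xi_j)$ be the area of the $i$th Voronoi cell, let $\delta_i=nV_i-1$, and write $\langle\delta,\psi\rangle_n=n^{-1}\sum_i\delta_i\psi_i$, with associated norm $\|\cdot\|_n$. Then
$$M-M_0=\min_\psi\{\langle\delta,\psi\rangle_n+R(\psi)\}\le0,\qquad R(\psi)=\int\max_i(Z_i+\psi_i)\,d\sigma-M_0-\sum_iV_i\psi_i. \tag{6}$$

### 2.2 Cap Kernels

We recall some facts about spherical harmonics; see [6]. Let $\mathcal H_k$ be the space of harmonics of degree $k$, with orthogonal projection $P_k$. Its dimension $N_k$ increases with $k$, and satisfies $N_1=d$ and $(d-1)^k/k!\le N_k\le(d+k)^k/k!$. By hypercontractivity [2],
$$\|Y\|_q\le(q-1)^{k/2}\|Y\|_2\qquad(Y\in\mathcal H_k). \tag{7}$$
A kernel $J(x,y)$ is *zonal* if it depends only on $\langle x,y\rangle$. We identify it with its integral operator on $L^2(\sigma)$. This operator acts on $\mathcal H_k$ by a scalar multiplier $\hat J_k$, and $\|P_kJ(x,\cdot)\|_2^2=N_k\hat J_k^2$.

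Let $A_z\omega(x)$ be the average of a function $\omega$ over $\{\xi_x=z\}$. The multipliers of $A_z$ are $G_k(z)$, where $G_k$ is the $k$th orthogonal polynomial for $f$, normalized by $G_k(\sqrt d)=1$. We have $\int G_k^2f=1/N_k$. The cap kernel $I_z(x,y)=\mathbf 1\{\xi_x(y)>z\}$ has multipliers $\Gamma_k(z)=\int_z^{\sqrt d}G_kf$. The kernel $f_{\langle x,x'\rangle}(z,z')$ is the operator $f(z)f(z')A_zA_{z'}$.

Put $\gamma_z(x,x')=\sigma(C_z(x)\cap C_z(x'))-u(z)^2$, so that $K=n^2\gamma_t$. With $r=\langle x,x'\rangle$, define
$$\begin{aligned}
Q(x,x')&=n^2\int h'(z)(1-u(z))^{n-2}\gamma_z(x,x')\,dz,\\
b(x,x')&=n^2\iint_{z<z'}\big(f_r(z,z')-f(z)f(z')\big)(1-u(z))^{n-2}\,dz\,dz',\\
W(x,x')&=n^2\int f_r(z,z)(1-u(z))^{n-2}\,\frac{dz}{h'(z)} .
\end{aligned} \tag{8}$$
These kernels will describe $M_0$, $\delta$ and $R$, respectively. The kernels $K,Q,b$ annihilate constants, and for $k\ge1$
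$$\hat K_k=n^2\Gamma_k(t)^2,\qquad \hat Q_k=n^2\!\int h'(1-u)^{n-2}\Gamma_k^2,\qquad \hat b_k=n^2\!\int f(1-u)^{n-2}G_k\Gamma_k. \tag{9}$$
For all $k\ge0$,
$$\hat W_k=n^2\int f^2(1-u)^{n-2}G_k^2/h'. \tag{10}$$
The centering constant in (1) is
$$m_n=\nu_n+|\varphi'(0)|\,\varepsilon\,\Xi_n,\qquad \nu_n=\mathbb E_\sigma\min_ic(X_i,y),\qquad \Xi_n=\frac1{2n}\sum_{k\ge1}\frac{N_k\hat b_k^2}{\hat W_0-\hat W_k}, \tag{11}$$
where $y$ is any fixed point. Note that $\nu_n=\varphi(0)-|\varphi'(0)|\varepsilon\,\mathbb E_\sigma M_0+(nd)^{-\infty}$.

Only degrees of order $o(\ell)$ will matter. By (A1), the number $k_0=\log(nd)/\log(d/\ell)$ is $o(\ell)$. Hence $k_*=\lceil\sqrt{k_0\ell}\,\rceil$ satisfies
$$k_*\to\infty,\qquad k_*\ge k_0\ge\lambda_n,\qquad k_*=o(\ell),\qquad N_{k_*}^{-1}\le(\ell/d)^{k_*}=(nd)^{-\infty}.$$
In particular, $C^{k_*}\lesssim1$ for every constant $C$. The *high part* of a function or kernel is its component in degrees above $k_*$. We put $\beta_k=G_k(t)$.

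**Lemma 2.1.**

*(a) We have $t\sim\sqrt{2\ell}$. For $z=t+w/t$, both $nu(z)$ and $nf(z)/t$ converge to $e^{-w}$ locally uniformly. Both are at most $2e^{-w/2}$ for $w\ge0$, and at most $2e^{2|w|}$ for $w\le0$. For every fixed $a$ and all $w\le0$, we have $(1-u(z))^{n-3}\le C_ae^{-a|w|}$.*

*(b) Uniformly in $1\le k\le k_*$,*
$$\beta_k^2=\big((2+o(1))\ell/d\big)^k,\qquad 1\le N_k\beta_k^2\lesssim1,\qquad \hat K_k\sim t\hat Q_k\sim\hat b_k\sim\beta_k^2 .$$
*The high parts of $K,Q,b$ have $L^2$ norm $(nd)^{-\infty}$.*

*(c) $\hat W_0\sim t$ and $\sup_{k\ge1}\hat W_k=o(t)$.*

*(d) $\log(1+v)\sim\lambda_n$ and $t\varepsilon\le\sqrt v\lesssim\varepsilon$. Moreover, $\sup_k\hat K_k\le\varepsilon\sqrt v$ and $\Xi_n\sim v/(2nt)$.*

*Proof.* (a) We have $(\log f)'(z)=-(d-3)z/(d-z^2)$. For $z\to\infty$ with $z=O(\sqrt\ell)$, it follows that $u(z)\sim f(z)/z$ and $\log u(z)\sim-z^2/2$. This gives the asymptotics of $t$ and the two limits. The upper bounds follow from the tangents at $t$ of the concave functions $\log f$ and $\log u$. For $0\le z\le t$, the chord of $\log u$ gives $nu(z)\ge e^{|w|/3}$. For $z\le0$ we have $(1-u)^{n-3}\le2^{4-n}e^{-z^2/2}$. These two estimates imply the last claim.

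(b) The Jacobi matrix of $f$ has zero diagonal, and its squared off-diagonal entries are
$$\frac{dj(j+d-3)}{(2j+d-2)(2j+d-4)}\le j.$$
The zeros of $G_k$ therefore lie in $[-2\sqrt k,2\sqrt k]$, and $\sqrt{k_*}=o(t)$. Factorizing $G_k$ gives the formula for $\beta_k$, as well as
$$|G_k(t+w/t)/\beta_k-1|\le\exp(2k_*|w|/t^2)-1 .$$
In particular, $N_k\beta_k^2=((2+o(1))\ell)^k/k!$, which lies between $1$ and $n^{o(1)}$. By (a) and dominated convergence,
$$n\Gamma_k(t+w/t)/\beta_k\to e^{-w}, \tag{12}$$
uniformly in $k\le k_*$ and locally uniformly in $w$. The left side is bounded in modulus by $Ce^{-w/4}$ for $w\ge0$ and by $Ce^{3|w|}$ for $w\le0$. Hence $\hat K_k\sim\beta_k^2$, and both $t\hat Q_k/\beta_k^2$ and $\hat b_k/\beta_k^2$ tend to $\int e^{-2w}\exp(-e^{-w})\,dw=1$.

For the high parts, use $\sum_kN_k\Gamma_k^2=u\le1$. It gives $\sum_{k>k_*}N_k\Gamma_k^4\le1/N_{k_*}$, which handles $K$ and $Q$. By Cauchy–Schwarz, $N_k\hat b_k^2\le n^4\int f\Gamma_k^2$, and the sum of these terms over $k>k_*$ is at most $n^4/N_{k_*}$.

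(c) The first claim follows from (a) and (10). Laplace's formula states that $G_k(\sqrt d\,s)=\mathbb E(s+i\sqrt{1-s^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. Thus $G_k(z)^2\le(z^2+2)/d$ for $k\ge1$, and (a) gives $\hat W_k=O(t^3/d)=o(t)$.

(d) By (b), uniformly in $1\le k\le k_*$,
$$N_k\hat K_k^2=\big((1+o(1))\lambda_n\big)^k/k!. \tag{13}$$
Summing gives $\log(1+v)\sim\lambda_n$. (If $\lambda_n\to\infty$, use the term $k=\lfloor\lambda_n\rfloor$ for the lower bound.) Since $\lambda_n=o(\ell)$, the bounds on $v$ follow. The bound on $\hat K_k$ follows from $N_k\ge d$, and the claim on $\Xi_n$ from (b) and (c). ∎

The next lemma adapts the hypercontractive proof of the level-$k$ inequalities [18]. Put $[\omega]=\|\omega\|_1+n^{-5}\|\omega\|_2$. For $\mu=(1+g)\sigma\in\mathcal P_B$, we have
$$D^2=\langle g,Kg\rangle=\sum_k\hat K_k\|P_kg\|_2^2,$$
and we set $\bar D=D+\sqrt{\varepsilon/n}$.

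**Lemma 2.2.** *For a square-integrable zonal kernel $J$ and $\omega\in L^2(\sigma)$,*
$$|\hat J_k|\lesssim[J]N_k^{-1/2}\quad(k\le k_*),\qquad \|J(\omega-P_0\omega)\|_q\lesssim\varepsilon[J][\omega],\qquad \|Jg\|_q\lesssim[J]\bar D .$$

*Proof.* For fixed $p\ge2$, the dual form of (7) and interpolation give
$$\|P_k\omega\|_2\le(p-1)^{k/2}\|\omega\|_{p/(p-1)}\le(p-1)^{k/2}n^{10/p}[\omega].$$
Since $p$ is arbitrary, $\|P_k\omega\|_2\lesssim[\omega]$ for $k\le k_*$. Taking $\omega=J(x,\cdot)$ proves the first bound.

By (7), the degrees $1\le k\le k_*$ contribute at most $\sum_k(q-1)^{k/2}|\hat J_k|\,\|P_k\omega\|_2$ to the $L^q$ norm of $J\omega$. This sum is $\lesssim\varepsilon[J][\omega]$. For $\omega=g$ it is $\lesssim[J]D$, because $N_k^{-1/2}\|P_kg\|_2\le\beta_k\|P_kg\|_2\le2D$.

The high part of $J\omega$ has supremum norm at most $\|J\|_2\|\omega\|_2$, and $L^2$ norm at most $N_{k_*}^{-1/2}\|J\|_2\|\omega\|_2$. Its $L^q$ norm is therefore $(nd)^{-\infty}[J][\omega]$. ∎

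## 3 Limit Distributions

In this section the sample is drawn from $\mu=(1+g)\sigma\in\mathcal P_B$, which may depend on $n$. We call this sequence of measures *local* if $\Delta\lesssim1$, or equivalently if $\bar D\lesssim\sqrt{\varepsilon/n}$. The null hypothesis is the case $g=0$.

We use three standard results. First, let $F$ be a function of independent variables, and suppose that $F^{(l)}$ does not depend on the $l$th variable. Burkholder's inequality gives
$$\|F-\mathbb EF\|_q\le C_q\Big(\sum_l\|F-F^{(l)}\|_q^2\Big)^{1/2}. \tag{14}$$
The same holds with $\mathbb EF$ replaced by a conditional expectation given some of the variables, the sum then running over the others.

Second, the logarithmic Sobolev inequality on the sphere implies [1]
$$\|\omega-P_0\omega\|_q\le C_q\,\varepsilon\,\|\nabla\omega\|_q . \tag{15}$$

Third, let $H=H_n$ be a symmetric kernel with $\int H(x,\cdot)\,d\mu=0$, viewed also as an operator on $L^2(\mu)$. By Hall's theorem [13, Theorem 1], the sum $\sum_{i<j}H(X_i,X_j)$ divided by its standard deviation is asymptotically standard normal, provided that
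$$\operatorname{tr}(H^4)+n^{-1}\mathbb E[H(X_1,X_2)^4]=o\big(\mathbb E[H(X_1,X_2)^2]^2\big). \tag{16}$$

### 3.1 Limit Laws for the Cap Statistic

Write $U(J)=n^{-2}\sum_{i<j}J(X_i,X_j)$, so that $U(K)=\sqrt v\,S_n/(\sqrt2\,n)$.

**Lemma 3.1.**

*(a) Let $J$ be zonal, with $|\hat J_k|\le\eta\hat K_k$ for $0\le k\le k_*$ and with a high part of $L^2$ norm $(nd)^{-\infty}$. Then*
$$\|U(J)\|_2\le C\eta(1+\Delta)\sqrt v/n+(nd)^{-\infty}.$$

*(b) If $\Delta\to\infty$, then $S_n/\Delta\to1$ in probability. If $\Delta$ is bounded, then $S_n-\Delta\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

*Proof.* (a) The high part contributes $(nd)^{-\infty}$, so we discard it. In the Hoeffding decomposition of $U(J)$, the mean is $\frac{n-1}{2n}\langle g,Jg\rangle$. The linear part has variance at most $B\|Jg\|_2^2/n$, and the degenerate part has variance at most $B^2\|J\|_2^2/n^2$. The claim follows from
$$|\langle g,Jg\rangle|\le\eta D^2,\qquad\|Jg\|_2^2\le\eta^2\varepsilon\sqrt v\,D^2,\qquad\|J\|_2^2\le\eta^2v .$$

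(b) By the same computation, $S_n$ has mean $(1-1/n)\Delta$, a linear part of variance $O(\varepsilon\Delta)$, and a degenerate part of variance $O(1)$. This proves the first assertion.

For bounded $\Delta$, we check (16) for $H(x,x')=K(x,x')-Kg(x)-Kg(x')+D^2$. Lemma 2.2 with $J=nI_t$ gives $\|K\|_q\lesssim\varepsilon$. Let $K_2$ be the pointwise square of $K$. Then $[K_2]\lesssim\varepsilon^2$, and a second use of Lemma 2.2 yields
$$\big|\mathbb E[K(X_1,X_2)^2]-v\big|=|\langle g,K_2g\rangle|\lesssim\varepsilon^2n^{-1/2}.$$
Hence $\mathbb EH^2\sim v$ and $\mathbb EH^4\lesssim v^2$. The operator norm of $H$ is at most $B\sup_k\hat K_k\le B\varepsilon\sqrt v$. Thus $\operatorname{tr}(H^4)=O(\varepsilon^2v^2)$, and (16) holds. ∎

### 3.2 Expansion of the Nearest Neighbor Cost

For a level $z$, which we suppress from the notation, put
$$p_y=\mu(C_z(y))=u+\theta_y,\qquad \mathcal E_y=(1-\min(u,p_y))^{n-3},\qquad\tilde u=[I_z]=u+n^{-5}\sqrt u .$$
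Since $\theta=I_zg$, Lemma 2.2 gives
$$\|\theta\|_q\lesssim\tilde u\bar D. \tag{17}$$
Suppose that $D\le n^{-1/10}$. For $z\le t$, Markov's inequality and (17) give $\sigma(|\theta|>u/2)=n^{-\infty}$, and hence
$$\|\mathcal E\|_q\le e^{-nu/4}+n^{-\infty}\qquad(z\le t). \tag{18}$$
It follows that
$$\int(1+nf)(n\tilde u)^j\,\|\mathcal E\|_q^{1/2}\,dz\lesssim1\qquad(j=2,3). \tag{19}$$
To see this, fix $z_0$ with $Be^{-z_0^2/2}\le1/2$. For $z\ge t$, use $n\tilde u\le2\sqrt{nu}$ and Lemma 2.1(a). For $-z_0\le z\le t$, use (18). For $z\le-z_0$, use $\mathcal E\le(B(1-u))^{n-3}\le2^{4-n}Be^{-z^2/2}$.

**Proposition 3.2.** *If $D\le n^{-1/10}$, then $\|M_0-\mathbb E_\sigma M_0+U(Q)\|_2\lesssim\bar D^3$.*

*Proof.* We have $M_0=h(\sqrt d)-\int h'(z)\,\sigma(\max_i\xi_i\le z)\,dz$. The variable to be estimated therefore equals $-\int h'(z)\mathcal R_z\,dz$, where
$$\mathcal R_z=\sigma(\max_i\xi_i\le z)-(1-u)^n-(1-u)^{n-2}\sum_{i<j}\gamma_z(X_i,X_j).$$
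Let $e_y(x)=I_z(x,y)-p_y$. Expand $\prod_i\{1-u-(e_y(X_i)+\theta_y)\}$ in the variables $e_y(X_i)+\theta_y$ and integrate over $y$. The linear terms integrate to zero, so $\mathcal R_z$ is the integral of the terms of order at least three. Regrouping these terms gives
$$\mathcal R_z=\int\sum_{\mathcal I\subset\{1,\dots,n\}}(-1)^{|\mathcal I|}c_{|\mathcal I|}(y)\prod_{i\in\mathcal I}e_y(X_i)\,d\sigma(y).$$
Here $c_j=(1-p_y)^{n-j}$ for $j\ge3$. For $j\le2$, the coefficient $c_j$ is the remainder in the Taylor expansion of $(1-u-\theta)^{n-j}$ in $\theta$ to order $2-j$, so that $|c_j|\le(n|\theta|)^{3-j}\mathcal E$.

With $\chi_{yy'}=\int e_ye_{y'}\,d\mu$, orthogonality gives
$$\mathbb E\mathcal R_z^2=\iint\sum_j\binom nj\chi_{yy'}^j\,c_j(y)c_j(y')\,d\sigma(y)\,d\sigma(y').$$
Put $P=(1-p_y)(1-p_{y'})$. The terms with $j\ge3$ form the remainder in the second-order Taylor expansion of $(P+\chi_{yy'})^n$ around $P$. Both $P$ and $P+\chi_{yy'}=1-\mu(C_z(y)\cup C_z(y'))$ lie in $[0,1-p_y]$. This remainder is therefore at most $n^3|\chi_{yy'}|^3\mathcal E_y$ in modulus.

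Finally, $\chi_{y\,\cdot}=I_z((1+g)e_y)$, so Lemma 2.2 gives $\|\chi\|_q\lesssim\varepsilon\tilde u^2$. With (17) and Hölder's inequality, we obtain
$$\mathbb E\mathcal R_z^2\le\iint\big(n|\chi_{yy'}|+n^2|\theta_y\theta_{y'}|\big)^3\mathcal E_y\,d\sigma\,d\sigma\lesssim(n\tilde u\bar D)^6\|\mathcal E\|_2 .$$
Minkowski's inequality and (19) complete the proof. ∎

### 3.3 Expansion of the Balancing Cost

Throughout this subsection the sequence is local. The balancing cost $M_0-M$ can be much larger than the fluctuations of $M_0$. We show that it is deterministic to the required precision.

Let $r_n=(\ell/d)^{1/4}$. The event $\mathcal A=\{|\langle X_1,X_2\rangle|\le r_n\}$ has probability $1-n^{-\infty}$. For $|r|\le r_n$, formula (4) gives $f_r(z,z')\le Ce^{-z^2/3}$ everywhere, and
$$f_r(z,z')=n^{o(1)}e^{-(z^2+z'^2)/2},\qquad|\nabla\log f_r(z,z')|\lesssim1\qquad(|z|,|z'|\le20\sqrt\ell). \tag{20}$$
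Define $t_-$ by $u(t_-)=\ell^2/n$. Then $t_-\sim t$, and $(1-u(z))^{n-2}=n^{-\infty}$ for $z\le t_-$. Consequently,
$$1\lesssim W(x,x')\lesssim1\quad\text{if }|\langle x,x'\rangle|\le r_n,\qquad\text{and}\qquad\|W\|_q\lesssim1 . \tag{21}$$
For the lower bound, integrate over $z\in[t,t+1]$. For the last bound, use that $W\le Cn^2/|x-x'|$ by (4), and that each fixed moment of $|x-x'|^{-1}$ stays bounded as $d\to\infty$.

Given $X_1,X_2$, put $r=\langle X_1,X_2\rangle$. Let $\pi$ be the conditional law of $y\sim\sigma$ given $(\xi_1,\xi_2)=(z,z')$, and define
$$\Omega(z,z',\zeta)=\pi\Big(\max_{l\ge3}\xi_l\le\zeta\Big).$$

**Lemma 3.3.** *For $|z|,|z'|\le20\sqrt\ell$ and $\zeta\le\min(z,z')+1$, we have $\mathbf 1_{\mathcal A}f_r(z,z')(1-u(\zeta))^{n-2}\lesssim n^{-2}$ and*
$$\big\|\mathbf 1_{\mathcal A}\,f_r(z,z')\{\Omega(z,z',\zeta)-(1-u(\zeta))^{n-2}\}\big\|_q\lesssim n^{-5/2}.$$
*The same holds when $X_1,X_2$ are drawn from $\sigma$ instead of $\mu$.*

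*Proof.* Since $\mu\le B\sigma$, it suffices to treat $X_1,X_2\sim\sigma$. The measure $\mathbb E[\mathbf 1_{\mathcal A}\pi]$ is then rotation invariant, and hence at most $\sigma$. Also
$$\mathbb E[\Omega\mid X_1,X_2]=\int(1-p_y)^{n-2}\,d\pi(y),$$
with $p_y$ taken at level $\zeta$. If $\zeta\le t_-$, then (18) gives $\mathbb E[\mathbf 1_{\mathcal A}\Omega]=n^{-\infty}$, and both claims follow.

Let $\zeta\ge t_-$. Then $f_r(z,z')\lesssim n^{-2}$ on $\mathcal A$ by (20). On $\mathcal A$, the conditional mean of $\Omega$ differs from $(1-u(\zeta))^{n-2}$ by at most $n\|\theta\|_q\lesssim n^{-1/2}$ in $L^q$, by Jensen's inequality and (17).

It remains to bound the fluctuations of $\Omega$. Under $\pi$ we have $y=y_0+\sqrt{1-|y_0|^2}\,y_1$. Here $y_0\in\operatorname{span}(X_1,X_2)$ is fixed, $|y_0|\le C\sqrt{\ell/d}$, and $y_1$ is a uniform unit vector orthogonal to this span. With probability $1-n^{-\infty}$ we have $|\langle X_l,y_0\rangle|\le r_n|y_0|$, and in that case
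$$\pi(\xi_l>\zeta)\le\exp\{-(1-o(1))t^2/2\}\lesssim1/n.$$
Deleting $X_l$ changes $\Omega$ by at most $\pi(\xi_l>\zeta)$. Thus (14) gives $\|\mathbf 1_{\mathcal A}(\Omega-\mathbb E[\Omega\mid X_1,X_2])\|_q\lesssim n^{-1/2}$. ∎

**Lemma 3.4.** *The Voronoi areas satisfy*
$$\|\delta_1\|_q\lesssim\varepsilon n^{-1/2},\qquad\Big\|\delta_1+\frac1n\sum_{j\ne1}b(X_1,X_j)\Big\|_2\lesssim n^{-1}.$$

*Proof.* We have $\mathbb E[V_1\mid X_1]=\int f(z)\,A_z[(1-p)^{n-1}](X_1)\,dz$. Expand $(1-u-\theta)^{n-1}$ to first order in $\theta$, with remainder at most $(n\theta)^2\mathcal E$. Since $\int f(1-u)^{n-1}=1/n$ and $A_z$ is a contraction on $L^q$, equations (9), (17) and (19) give
$$\Big\|\mathbb E[\delta_1\mid X_1]+\frac{n-1}n\,bg(X_1)\Big\|_q\lesssim\bar D^2\lesssim\varepsilon/n. \tag{22}$$

We prove the second claim first. By (22), the conditional mean given $X_1$ of the variable in question is small enough. Up to a term that does not depend on $X_2$, this variable equals
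$$-n\iint_{z<z'}f_r(z,z')\{\Omega(z,z',z)-(1-u(z))^{n-2}\}\,dz\,dz' .$$
The event $\mathcal A^c$ and the region $\max(|z|,|z'|)>20\sqrt\ell$ contribute $O(n^{-100})$ in $L^2$. By Lemma 3.3, the rest has norm $\lesssim n^{-3/2}$. The same holds for $X_3,\dots,X_n$ by symmetry, and (14) proves the claim.

For the first claim, Lemma 2.2 gives $\|bg\|_q\lesssim[b]\bar D\lesssim\varepsilon n^{-1/2}$. By (22), (14) and (15), it then suffices to show that $\|\nabla_{X_2}V_1\|_q\lesssim n^{-2}$ when $X_1,X_2\sim\sigma$.

Let $\mathcal C\subset\mathbb R^d$ be the cone on which $\langle X_1,y\rangle\ge\langle X_l,y\rangle$ for all $l\ge3$. Then $V_1$ is the standard Gaussian measure of $\mathcal C\cap\{\langle X_2-X_1,y\rangle\le0\}$. It is locally Lipschitz in $X_2\ne X_1$, and almost everywhere
$$|\nabla_{X_2}V_1|\le\frac1{\sqrt{2\pi}\,|X_1-X_2|}\Big|\int_{\mathcal C}y\,d\mathsf G(y)\Big|\le\frac{C\,\mathsf p\sqrt{\log(e/\mathsf p)}}{|X_1-X_2|}.$$
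Here $\mathsf G$ is the standard Gaussian measure on $(X_2-X_1)^\perp$ and $\mathsf p=\mathsf G(\mathcal C)$. The second inequality holds because, among sets of given Gaussian measure, half-spaces maximize the integral of a linear function.

Since $\mathcal C$ is a cone, $\mathsf p$ is also the probability that a uniform point of the great subsphere $\{\xi_1=\xi_2\}$ lies in $\mathcal C$. Therefore
$$\mathsf p=\frac{\int f_r(z,z)\,\Omega(z,z,z)\,dz}{\int f_r(z,z)\,dz}.$$
The denominator is bounded below by (4), and the range $|z|>20\sqrt\ell$ contributes $O(n^{-100})$. Lemma 3.3 now gives $\|\mathsf p\|_q\lesssim n^{-2}$. Since $\mathsf p\sqrt{\log(e/\mathsf p)}\le C\sqrt\ell\,(\mathsf p+n^{-3})$, Hölder's inequality yields the gradient bound. ∎

Write $W_{ij}=W(X_i,X_j)$ and define the graph Laplacian
$$(L\psi)_i=\frac1n\sum_{j\ne i}W_{ij}(\psi_i-\psi_j).$$
By (21), with probability tending to one, $W_{\min}:=\min_{i\ne j}W_{ij}\gtrsim1$. On vectors of mean zero, $L$ is then invertible and $\|L^{-1}\|\le1/W_{\min}\lesssim1$.

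**Lemma 3.5.** *With probability tending to one,*
$$\big|M_0-M-\tfrac12\langle\delta,L^{-1}\delta\rangle_n\big|\le\varepsilon^2n^{-1.3}.$$

*Proof.* *Step 1: $R$ is nearly quadratic on a small box.* For $i\ne j$, put $\zeta^+=\xi_i$, $\zeta^-=\xi_j$ and
$$R^\pm_{ij}(a)=\int(a-Z_i+Z_j)_+\,\mathbf 1\Big\{\xi_j<\xi_i,\ \max_{l\ne i,j}\xi_l\le\zeta^\pm\Big\}\,d\sigma .$$
On the $i$th Voronoi cell, the integrand of $R(\psi)$ is $\max_{j\ne i}(\psi_j-\psi_i-Z_i+Z_j)_+$. Bound this maximum above by the sum over $j$, and below by the term of the second nearest observation. This gives
$$\sum_{i\ne j}R^-_{ij}(\psi_j-\psi_i)\le R(\psi)\le\sum_{i\ne j}R^+_{ij}(\psi_j-\psi_i). \tag{23}$$

Let $a_n=\varepsilon n^{-0.45}$ and $0\le a\le a_n$. With $\zeta=z$ for the plus sign and $\zeta=z'$ for the minus sign,
$$R_{12}^\pm(a)=\iint_{z'<z}(a-h(z)+h(z'))_+\,f_r(z,z')\,\Omega(z,z',\zeta)\,dz'\,dz .$$
The first factor vanishes unless $z-z'\le2a$, and its integral over $z'<z$ is $(1+O(a))a^2/(2h'(z))$. On $\mathcal A$, the range $|z|>10\sqrt\ell$ contributes $O(a^2n^{-30})$. In the remaining range, Lemma 3.3 allows us to replace $\Omega$ by $(1-u(\zeta))^{n-2}$.

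We then replace $z'$ and $\zeta$ by $z$ in $f_r(z,z')(1-u(\zeta))^{n-2}$. For $z\le t_-$, both expressions are $n^{-\infty}$. For $z\ge t_-$, the logarithmic derivatives are $\lesssim1$, so the change is $\lesssim an^{-2}$. Altogether,
$$\big\|\mathbf 1_{\mathcal A}\{R_{12}^\pm(a)-a^2W_{12}/(2n^2)\}\big\|_q\lesssim a_n^2n^{-2.45}.$$
Take a union bound over all pairs and over $a\in\{a_n/n,2a_n/n,\dots,a_n\}$, and use monotonicity in $a$ between grid points. Together with Lemma 3.4, this shows that with probability tending to one
$$\max_{i\ne j}\sup_{0\le a\le a_n}\Big|R^\pm_{ij}(a)-\frac{a^2W_{ij}}{2n^2}\Big|\le a_n^2n^{-2.4},\qquad\max_i|\delta_i|\le a_nn^{-0.03},\qquad W_{\min}\gtrsim1 . \tag{24}$$
We work on this event. Let $\operatorname{osc}\psi=\max_i\psi_i-\min_i\psi_i$. By (23) and (24),
$$\big|R(\psi)-\tfrac12\langle\psi,L\psi\rangle_n\big|\le\varepsilon^2n^{-1.3}\qquad\text{if }\operatorname{osc}\psi\le a_n. \tag{25}$$

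*Step 2: the dual optimizer lies in the box.* The objective in (5) is convex and invariant under addition of constants. Its $i$th partial derivative is $V_i(\psi)-1/n$, where $V_i(\psi)$ is the area of the cell on which $Z_i+\psi_i$ is maximal. Let $\psi$ minimize the objective over $[0,a_n]^n$, and suppose that $\psi_i=a_n$ and $\psi_k=0$ for some $i,k$. Then $V_i(\psi)\le1/n\le V_k(\psi)$.

For $j\ne j'$, let $F_{jj'}$ be the set on which $X_j$ is nearest, $X_{j'}$ is second nearest, and $Z_j-Z_{j'}<a_n/2$. These sets are disjoint up to null sets, and by (24)
$$\sigma(F_{jj'})\ge(2/a_n)R^-_{jj'}(a_n/2)\gtrsim a_nn^{-2}.$$

Suppose first that at least $n/2$ indices $j$ have $\psi_j\le a_n/2$. The $i$th cell contains the $i$th Voronoi cell, and also $F_{ji}$ for each such $j$. Hence $nV_i(\psi)-1\ge\delta_i+n^{-o(1)}a_n>0$, a contradiction.

Otherwise, at least $n/2$ indices $j$ have $\psi_j\ge a_n/2$. The $k$th cell is contained in the $k$th Voronoi cell and misses $F_{kj}$ for each such $j$. Hence $nV_k(\psi)-1\le\delta_k-n^{-o(1)}a_n<0$, again a contradiction.

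Thus $\operatorname{osc}\psi<a_n$. A translate of $\psi$ lies in the interior of the box, so $\psi$ is a global minimizer.

*Step 3: the quadratic problem.* The function $\langle\delta,\psi\rangle_n+\frac12\langle\psi,L\psi\rangle_n$ attains its minimum $-\frac12\langle\delta,L^{-1}\delta\rangle_n$ at $\psi^\circ=-L^{-1}\delta$. Subtracting the equations $(L\psi^\circ)_i=-\delta_i$ at a maximal and a minimal coordinate gives $W_{\min}\operatorname{osc}\psi^\circ\le2\max_i|\delta_i|$. Hence $\operatorname{osc}\psi^\circ\le a_n$ as well. The claim follows from (6) and (25). ∎

**Proposition 3.6.** *For a local sequence,*
$$M_0-M=\Xi_n+o_P\big((1+\Delta)\sqrt v/(nt)\big).$$

*Proof.* Recall that $\sqrt v/(nt)\ge\varepsilon/n$. By passing to subsequences, we may assume that either $d\ge n^\eta$ for some $\eta>0$, or $d=n^{o(1)}$. In the first case, Lemmas 2.1(d), 3.4 and 3.5 show that both $\Xi_n$ and $M_0-M$ are $O_P(n^{o(1)}\varepsilon^2/n)=o_P(\varepsilon/n)$.

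Assume now that $d=n^{o(1)}$, so that errors of order $n^{-1.01}$ are admissible. We solve the Laplace equation approximately in a small space of polynomials. Put
$$k_1=\Big\lfloor\frac{\ell}{10\log(d/\ell)}\Big\rfloor,\qquad k_2=\Big\lfloor\frac{\ell}{2\log(d/\ell)}\Big\rfloor,\qquad\mathcal V=\bigoplus_{1\le k\le k_1}\mathcal H_k .$$
Then $k_1+k_2\le k_*$. Let $b^\le$ be the part of $b$ in degrees at most $k_1$, and let $g^\le$ be the part of $g$ in degrees at most $k_1+k_2$. Lemmas 2.1(b) and 2.2, together with (7), (21) and $D\lesssim n^{-1/2}$, give
$$\dim\mathcal V\lesssim n^{1/10},\qquad\|b-b^\le\|_2\lesssim n^{-1/20},\qquad\|g^\le\|_q\lesssim n^{-1/5},\qquad\sup_{k>k_2}\hat W_k\lesssim n^{-1/4}. \tag{26}$$

For a function $Y$, write $Y(X)=(Y(X_i))_{i\le n}$. Let $Y\in\mathcal H_k\subset\mathcal V$ have unit norm, so that $\|Y\|_q\lesssim1$. Given $X_i$, the variable $(LY(X))_i$ has mean
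$$\frac{n-1}n\big\{(\hat W_0-\hat W_k)Y+Y\cdot Wg-W(gY)\big\}(X_i),$$
and its deviation from this mean is $\lesssim n^{-1/2}$ in $L^2$. Lemma 2.2 gives $\|Y\cdot Wg\|_2\lesssim n^{-1/2}$. The function $(g-g^\le)Y$ is orthogonal to all polynomials of degree at most $k_2$, so (26) gives $\|W(gY)\|_2\lesssim n^{-1/5}$.

Similarly, for two such harmonics $Y,Y'$, the variable $\langle Y(X),Y'(X)\rangle_n-\langle Y,Y'\rangle$ has mean $\int YY'g^\le\,d\sigma$, and its $L^2$ norm is $\lesssim n^{-1/5}$. Sum the squares of these errors over an orthonormal basis of $\mathcal V$. We find that, with probability tending to one, all $\Psi,\Psi'\in\mathcal V$ satisfy
$$\begin{aligned}
\|L\Psi(X)-((\hat W_0-W)\Psi)(X)\|_n&\le n^{-1/20}\|\Psi\|_2,\\
|\langle\Psi(X),\Psi'(X)\rangle_n-\langle\Psi,\Psi'\rangle|&\le n^{-1/20}\|\Psi\|_2\|\Psi'\|_2 .
\end{aligned} \tag{27}$$

Now take
$$F=\frac1n\sum_jb^\le(\cdot,X_j)\in\mathcal V,\qquad\Psi=(\hat W_0-W)^{-1}F.$$
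Then $\|\Psi\|_2\le\|F\|_2$ and $\mathbb E\|F\|_2^2\lesssim1/n$. By Lemma 2.2 and (26), the variable $n^{-1}\sum_{j\ne1}(b-b^\le)(X_1,X_j)$ has $L^2$ norm $\lesssim n^{-0.55}$. The diagonal term satisfies $|b^\le(x,x)|/n\lesssim n^{-0.9}$. Lemma 3.4 therefore yields $\|\delta+F(X)\|_n=O_P(n^{-0.54})$.

By (27), the mean-zero vector $\delta'=\delta+L\Psi(X)$ also has norm $O_P(n^{-0.54})$. Hence
$$\langle\delta,L^{-1}\delta\rangle_n=\langle\delta,L^{-1}\delta'\rangle_n-\langle\delta,\Psi(X)\rangle_n=\langle F,\Psi\rangle+O_P(n^{-1.03}).$$
Let $J$ be the zonal kernel with multipliers $\hat J_k=\hat b_k^2/(\hat W_0-\hat W_k)$ for $1\le k\le k_1$, and zero otherwise. Separating the diagonal terms gives
$$\tfrac12\langle F,\Psi\rangle=\frac1{2n}\sum_kN_k\hat J_k+U(J)=\Xi_n+U(J)+O(n^{-1.09}).$$
By Lemma 2.1, $0\le t\hat J_k\le C(\ell/d)\hat K_k$. Since $\ell/d\to0$, Lemma 3.1(a) shows that $U(J)=o_P((1+\Delta)\sqrt v/(nt))$. Lemma 3.5 completes the proof. ∎

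### 3.4 Limit Laws for the Empirical Spherical Optimal Transport Distance

**Theorem 3.7.** *Assume (A1) and (A2), and fix $B\ge1$. For each $n$, let the sample be drawn from some $\mu\in\mathcal P_B$ with $\Delta=\Delta(\mu)\le n^{o(1)}$. Then*
$$T_n=\frac{OT(\hat\mu_n,\sigma)-m_n}{s_n}=S_n+o_P(1+\Delta).$$
*If $\Delta$ is bounded, then $T_n-\Delta\xrightarrow{\mathcal D}\mathcal N(0,1)$. In particular, (1) holds under uniformity.*

*Proof.* Apply Lemma 3.1(a) to $J=tQ-K$, for which $\eta=o(1)$ by Lemma 2.1(b). For every sequence in $\mathcal P_B$, this gives
$$U(Q)=\frac{\sqrt v}{\sqrt2\,nt}\big(S_n+o_P(1+\Delta)\big). \tag{28}$$
By Propositions 3.2 and 3.6,
$$\mathbb E_\sigma M_0-M-\Xi_n=U(Q)+o_P\big((1+\Delta)\sqrt v/(nt)\big).$$
Insert both relations into (5), and use (11) and $t\sim\sqrt{2\ell}$. This proves the expansion. The limit law follows from Lemma 3.1(b). ∎

**Remark 1.** The series in (11) is needed only when $\lambda_n$ is unbounded, because Lemma 2.1(d) gives $(m_n-\nu_n)/s_n\sim\sqrt{v/2}$. For instance, take the geodesic distance as the cost, as in [16], and suppose that $\lambda_n\to\lambda<\infty$. Under uniformity,
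$$2n\sqrt{\frac{d\log n}{e^{\lambda_n}-1}}\;\big(OT(\hat\mu_n,\sigma)-\nu_n\big)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(\sqrt{\tfrac{e^\lambda-1}2},\,1\Big).$$
Here $\nu_n$, the expected distance from a fixed point to the nearest observation, is a one-dimensional integral. For $d\gg\log^2n$, the normalizing factor is asymptotic to $nd/\sqrt{\log n}$ and the limit is standard normal.

## 4 Testing for Uniformity

Theorem 3.7 leads to the following test of the hypothesis $\mu=\sigma$.

**Spherical optimal transport test (SOTT).** *For $\alpha\in(0,1)$, reject uniformity if $T_n>z_{1-\alpha}$.*

By (1), the exact null quantile of $T_n$ converges to $z_{1-\alpha}$. All results below therefore hold equally for the test with exact critical values.

**Theorem 4.1 (Power function of SOTT).** *Assume (A1) and (A2). For every fixed $B\ge1$,*
$$\sup_{\mu\in\mathcal P_B}\big|\mathbb P_\mu(T_n>z_{1-\alpha})-\Phi(\Delta(\mu)-z_{1-\alpha})\big|\to0 .$$
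*In particular, SOTT is consistent against a sequence in $\mathcal P_B$ if and only if $\Delta\to\infty$.*

*Proof.* It suffices to consider a sequence in $\mathcal P_B$ along which $\Delta$ converges in $[0,\infty]$. A finite limit is covered by Theorem 3.7. If $\Delta\to\infty$, we must show that $T_n\to\infty$ in probability. After passing to a subsequence, one of three cases applies.

*The sequence is local.* The claim follows from Theorem 3.7 and Lemma 3.1(b).

*We have $\Delta\ge n^\eta$ for some $\eta>0$, and $D\le n^{-1/10}$.* By (6), Proposition 3.2, (28) and Lemma 3.1(b),
$$\mathbb E_\sigma M_0-M\ge\mathbb E_\sigma M_0-M_0=(1+o_P(1))\,D^2/(2t).$$
The right side dominates both $\Xi_n$ and $\sqrt v/(nt)$, so $T_n\to\infty$.

*We have $D>n^{-1/10}$.* Since $\int\theta\,d\sigma=0$ at every level $z$,
$$\mathbb E_\sigma M_0-\mathbb E_\mu M_0=\int h'\int\big\{(1-u-\theta)^n-(1-u)^n+n(1-u)^{n-1}\theta\big\}\,d\sigma\,dz .$$
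The expression in braces is nonnegative by convexity. For $t\le z\le t+1/t$ it is at least $c_Bn^2\theta^2$ with $c_B>0$, because $u$ and $p_y$ are at most $B/n$. By (12), the integral is therefore $\gtrsim D^2\ge n^{-1/5}$. Hence $\mathbb E_\sigma M_0-\mathbb E_\mu M\gtrsim n^{-1/5}$.

On the other hand, $D^2\le B\sup_k\hat K_k\lesssim1/d$, so $d\lesssim n^{1/5}$. Moving one observation changes $M$ by at most $4\sqrt d/n$, and (14) gives $\operatorname{Var}M\lesssim n^{-4/5}$. Chebyshev's inequality finishes the proof. ∎

### 4.1 Power Analysis under von Mises–Fisher Alternatives

The von Mises–Fisher distribution with mode $x_0$ and concentration $\kappa$ has density proportional to $\exp(\kappa\langle x_0,x\rangle)$. Rayleigh's test rejects for large values of
$$\mathrm{Ray}_n=\frac{\sqrt{2d}}n\sum_{i<j}\langle X_i,X_j\rangle .$$
Suppose that $d\to\infty$ and $n\kappa_n^2/d^{3/2}\to\tau^2\in(0,\infty)$. By [5, Theorem 4.2], the log-likelihood ratio of a maximal invariant under rotations equals
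$$\frac{\tau^2}{\sqrt2}\mathrm{Ray}_n-\frac{\tau^4}4+o_P(1) \tag{29}$$
under uniformity. Thus $\Phi(\tau^2/\sqrt2-z_{1-\alpha})$ is the largest limiting power of an invariant test, and Rayleigh's test attains it.

**Theorem 4.2.** *Assume (A1) and (A2), and let $\lambda_n\to\lambda\in[0,\infty]$. Against von Mises–Fisher alternatives with $n\kappa_n^2/d^{3/2}\to\tau^2\in(0,\infty)$, the power of SOTT converges to*
$$\Phi\Big(\operatorname{eff}(\lambda)\frac{\tau^2}{\sqrt2}-z_{1-\alpha}\Big),$$
*with $\operatorname{eff}(\lambda)$ as in (3). Hence SOTT is asymptotically most powerful among invariant tests if and only if $d/\log^2n\to\infty$. Its power tends to $\alpha$ if and only if $d/\log^2n\to0$.*

*Proof.* We first work under uniformity. A fixed linear combination of $S_n$ and $\mathrm{Ray}_n$ has the form $\sqrt2\,nU(J)$. Here $J$ is a centered zonal kernel with $\|J\|_2=O(1)$, $\|J\|_4\lesssim1$ and operator norm $O(\varepsilon)$. Condition (16) thus holds whenever the variance stays away from zero. By the Cramér–Wold device, $(S_n,\mathrm{Ray}_n)$ is asymptotically bivariate normal with unit variances. Its limiting correlation is
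$$\lim_n\frac{\sqrt d\,\hat K_1}{\sqrt v}=\lim_n\sqrt{\frac{\lambda_n}v}=\operatorname{eff}(\lambda),$$
by (13) and Lemma 2.1(d).

Theorem 3.7 allows us to replace $S_n$ by $T_n$, which is rotation invariant. By (29) and Le Cam's third lemma, $T_n$ converges to $\mathcal N(\operatorname{eff}(\lambda)\tau^2/\sqrt2,1)$ under the alternatives. ∎

**Remark 2.** Theorem 4.1 also locates the detection boundary when $\lambda_n\to\infty$. For $\kappa_n\le n^{-1/4}$ we have $g=\kappa_n\langle x_0,\cdot\rangle+O(\kappa_n^2)$, and hence
$$\Delta\sim\frac{n\kappa_n^2}{\sqrt2\,d^{3/2}}\sqrt{\frac{\lambda_n}{v}}.$$
For nontrivial power, $\kappa_n^2$ must therefore exceed the optimal rate $d^{3/2}/n$ by a factor of order $\sqrt{v/\lambda_n}=\exp\{(2+o(1))\log^2n/d\}$.

### 4.2 Power Analysis under Multimodal Alternatives

The analogue of a circular density with $k$ equally spaced modes is a density $1+g$ with $g\in\mathcal H_k$. An example is $g(x)=a\operatorname{Re}(x_1+ix_2)^k$ with $0<a\le1$. The natural benchmark is the $U$-statistic whose kernel is the projection $P_k$. For $k=1$ and $k=2$, these are the statistics of Rayleigh and Bingham. After standardization under the null, the benchmark has mean asymptotic to
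$$\Delta_k^*=\frac{n\|g\|_2^2}{\sqrt{2N_k}}.$$

**Corollary 4.3.** *Assume (A1) and (A2), fix $k\ge1$, and let $\mu=(1+g)\sigma\in\mathcal P_B$ with $g\in\mathcal H_k\setminus\{0\}$. The power of SOTT is $\Phi(\Delta-z_{1-\alpha})+o(1)$, where*
$$\Delta\sim\frac{n\|g\|_2^2}{\sqrt{2v}}\Big(\frac{2\log n}d\Big)^k .$$
*If $\lambda_n\to\lambda\in(0,\infty)$, then*
$$\Big(\frac{\Delta}{\Delta_k^*}\Big)^2\to\frac{\lambda^k}{k!\,(e^\lambda-1)} .$$

*Proof.* Here $D^2=\hat K_k\|g\|_2^2$, so $(\Delta/\Delta_k^*)^2=N_k\hat K_k^2/v$. Apply Theorem 4.1, Lemma 2.1 and (13). ∎

The squared efficiencies form a Poisson distribution conditioned to be positive. At a fixed $L^2$ distance from uniformity, each additional degree reduces the signal by the factor $2\log n/d$.

Polynomial sample sizes nevertheless suffice. Suppose that $d\gg\log^2n$, that $\mu\in\mathcal P_B$, and that $\|P_kg\|_2$ stays away from zero for some fixed $k$. Since $D^2\ge\hat K_k\|P_kg\|_2^2$, SOTT is consistent as soon as $n\log^{k-1}n\gg d^{k-1/2}$. For example, it detects the uniform distribution on a hemisphere from $n\gg\sqrt d$ observations.

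## 5 Discussion and Outlook

For subexponential sample sizes, the OT test of uniformity behaves like a kernel test whose bandwidth is set by the sample size: its caps have area $1/n$. The ground cost affects the centering and the scale, but not the asymptotic power. The near agreement with Rayleigh's test seen on the circle becomes an asymptotic identity when $d\gg\log^2n$, and disappears when $d\ll\log^2n$.

Several questions remain open. We have not treated the regime $\log n\asymp d$. There the interfaces between Voronoi cells are no longer comparable, and the argument of Lemma 3.5 does not apply. The proofs also use the rotation invariance of the null distribution, and they do not cover the two-sample problem, in which both measures are discrete. Finally, we give no rates of convergence. The approximation $t^2\sim2\log n$ improves only slowly with $n$, so simulated critical values are advisable for moderate samples.
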